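# STRUCTURED TOTAL MAXIMUM LIKELIHOOD: A SHARP COMPLEXITY THRESHOLD FOR MULTIPLE RIGHT-HAND SIDES AND GROUP-CIRCULANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured total maximum likelihood (STML) estimate of Beck and Eldar is defined by a nonconvex problem, which they solved globally for square matrices representing periodic convolutions. We determine how far this tractability extends in two families of structures: an $m\times n$ matrix shared by $d$ right-hand sides, and an $m\times n$ array of convolutions over a finite group. If $m\le n$, both problems can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The condition is sharp unless P = NP. When $d$ is part of the input, the first problem is NP-hard, at exponentially small accuracy, already for $m=n+1$. For $m=2n$, with data that may be exponentially large, it is NP-hard to approximate the optimal log likelihood within a fixed constant per observation. The same bound holds for the second problem, for every fixed $m>n$, over the affine groups of prime fields.

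**Key words.** total maximum likelihood, total least squares, hidden convexity, NP-hardness, group-circulant matrices

**AMS subject classifications.** 90C26, 90C60, 65F22, 68Q17

## 1. Introduction.

Consider a linear system whose matrix and right-hand side both carry Gaussian noise. Total least squares (TLS) estimates the solution together with the error in the matrix [15]. The total maximum likelihood approach of [16, 17] integrates this error out, which adds a logarithmic term to the TLS objective. For an unstructured matrix and one right-hand side, the resulting problem is tractable whatever the shape of the matrix. It reduces to a unimodal line search [16, 17], and Guo, Zhu, Jiang, and Qu [9] gave a convex formulation that includes rank-deficient matrices.

Beck and Eldar [3] extended the approach to linearly structured perturbations and called the result the STML estimate. They computed it globally for circulant matrices and for block circulant matrices with circulant blocks (BCCB), using simultaneous diagonalization. They expected that no efficient method covers all structures, and they proposed looking for further tractable ones. We know of no published lower bound for the problem.

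This paper locates the limit of tractability in two families. The first is the model with several right-hand sides, whose TLS counterpart is solved by a singular value decomposition [15]. The second consists of block matrices whose blocks are convolutions over a finite group $G$. It contains both cases solved in [3], as well as the block circulant structure, for which structured TLS is tractable [2]. With $m$ (block) equations and $n$ (block) unknowns, the results are as follows.

| Structure | Shape | Complexity of STML |
|---|---|---|
| $d$ right-hand sides | $m\le n$, any $d$ | polynomial |
| | $m=n+1$, $d=n/2+1$ | NP-hard within $2^{-O(n)}$ |
| | $m=2n$, $d=n$ | NP-hard within $c\,md$ |
| blocks over $G$ of order $N$ | $m\le n$, any $G$ | polynomial |
| | any fixed $m>n$, affine groups | NP-hard within $c\,mN$ |

The errors are additive, $c>0$ is an absolute constant, and $md$ and $mN$ are the numbers of observations. The hard instances in the table have data of exponential magnitude and polynomial bit length. For $m=2n$ we also prove hardness with polynomially bounded data and inverse polynomial accuracy. Thus the tractability found in [3] survives the loss of commutativity as long as the system is square, but for noncommuting blocks a second channel destroys it.

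Several earlier ideas enter the proofs. Our change of variables is the matrix version of one used for $d=1$ in [9]. Exactness of the relaxation follows from a dimension count in the spirit of rank reduction for semidefinite programs [11]; see [14] for linear objectives on the Stiefel manifold. NP-hardness is known for general quadratic objectives on that manifold [10], for the unbalanced Procrustes problem [13], and for orthogonal trace minimization with a rank-one linear term [7]. These results do not cover our objective, which contains a log determinant and has no linear term. The last step of section 4 uses the mechanism of Shu [13], in which a spectral function with a Cauchy-type Hessian fixes the squared coordinates of a unit vector. What is new in that section is the realization of this mechanism with a single redundant equation. Section 5 uses a different construction.

Section 2 introduces the two structures and a common normal form. Section 3 treats $m\le n$, section 4 treats $m=n+1$, and section 5 proves the inapproximability results. Three technical proofs appear in the appendices.

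## 2. Two structured models.

### 2.1. Definitions and notation.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Constants in $O(\cdot)$ are absolute. For a $d\times d$ matrix $Y$ let $\ell(Y)=\log\det(Y^TY)$, with $\ell(Y)=-\infty$ if $Y$ is singular. Note that $\ell(Y)\le2\sqrt d\,\|Y\|$. We often use Mirsky's inequality for singular values [5]:
$$\sum_i(\sigma_i(T)-\sigma_i(T'))^2\le\|T-T'\|^2 .$$

The model of [3] is $b=(\mathcal A+\sum_ie_i\mathcal A_i)x+w$. The $e_i$ and the entries of $w$ are independent centered normal variables with variances $\sigma_e^2>0$ and $\sigma_w^2>0$, respectively. The STML estimate minimizes
$$f(x)=(\mathcal Ax-b)^T\Sigma_x^{-1}(\mathcal Ax-b)+\log\det\Sigma_x,\qquad \Sigma_x=\sigma_e^2\sum_i\mathcal A_ixx^T\mathcal A_i^T+\sigma_w^2I .$$

*Multiple right-hand sides.* Here $B=(A+E)X+W$, with $A\in\mathbb R^{m\times n}$ and $X\in\mathbb R^{n\times d}$. After stacking columns, the perturbation has the structure $I_d\otimes E$. The rows of $B$ are independent with covariance $\Gamma_X=\sigma_e^2X^TX+\sigma_w^2I$. Hence, with $N=1$,
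$$f=\frac1N\operatorname{Tr}\big[(AX-B)\Gamma_X^{-1}(AX-B)^T\big]+m\log\det\Gamma_X. \tag{2.1}$$

*Block $G$-circulant matrices.* Let $G$ be a group of order $N$. For $a\in\mathbb R^G$, the $G$-circulant matrix $L(a)=(a(gh^{-1}))_{g,h}$ represents the convolution $x\mapsto a*x$. The $G$-circulant matrices are exactly those that commute with the permutation matrices $\Pi_g$ of all right translations. The model is
$$b_i=\sum_{j=1}^n(a_{ij}+e_{ij})*x_j+w_i,\qquad i=1,\dots,m,$$
with all vectors in $\mathbb R^G$. The cases solved in [3] have $m=n=1$, with $G$ cyclic or a product of two cyclic groups.

Formula (2.1) also holds for this model, with $d=N$ and the block matrices $A=(L(a_{ij}))$, $B=(L(b_i))$, and $X=(L(x_j))$. To see this, put $\check a(g)=a(g^{-1})$. Then
$$L(a*b)=L(a)L(b),\qquad L(\check a)=L(a)^T,\qquad \langle a,b\rangle=N^{-1}\operatorname{Tr}(L(a)L(b)^T).$$
The $b_i$ are independent. Each has covariance operator $r\mapsto r*s$, where $s=\sigma_e^2\sum_j\check x_j*x_j+\sigma_w^2\delta_1$. The map $r\mapsto\check r$ makes this operator similar to $L(s)=\Gamma_X$. The quadratic form of its inverse is $\langle r*s^{-1},r\rangle=N^{-1}\operatorname{Tr}(L(r)\Gamma_X^{-1}L(r)^T)$, and (2.1) follows.

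### 2.2. A normal form.

For a matrix $R=(A,-B)$, where $B$ has $d$ columns, define
$$F_R(X)=\operatorname{Tr}\big[(AX-B)(I+X^TX)^{-1}(AX-B)^T\big]+\log\det(I+X^TX).$$
Then (2.1) reads
$$f=mF_R\Big(\frac{\sigma_e}{\sigma_w}X\Big)+md\log\sigma_w^2\quad\text{for}\quad R=\frac1{\sqrt{mN}}\Big(\frac A{\sigma_e},-\frac B{\sigma_w}\Big). \tag{2.2}$$
From now on, $A$ and $-B$ denote the blocks of $R$, and $\operatorname{val}(R)$ is the minimum of $F_R$ over all matrices $X$.

Let $V=\binom ZY$ have $d$ orthonormal columns, with $Y$ square and nonsingular. Then $X=ZY^{-1}$ satisfies $I+X^TX=(YY^T)^{-1}$, so
$$F_R(X)=\Phi_R(V)\equiv\|RV\|^2-\ell(Y). \tag{2.3}$$
Every $X$ arises in this way, from $V(X)=\binom XI(I+X^TX)^{-1/2}$. Therefore $\operatorname{val}(R)=\min\{\Phi_R(V):V^TV=I\}$, and the minimum is attained by compactness. Without the term $\ell(Y)$, this is the TLS problem, whose optimal value is the sum of the $d$ smallest eigenvalues of $R^TR$.

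Equation (2.3) also gives
$$|F_R(X)-F_{R'}(X)|\le\|R-R'\|\,(\|R\|+\|R'\|)\quad\text{for all }X. \tag{2.4}$$

### 2.3. The computational model.

The data are rational, and a group is given by its multiplication table. We call the problem *solvable in polynomial time* if a rational $x$ with $f(x)\le\min f+\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

Our lower bounds concern the approximation of $\min f$. Since $f$ can be evaluated to any precision in polynomial time, they also apply to finding such an $x$. The reductions use real numbers that can be computed to $k$ bits in time polynomial in $k$ and the instance size. By (2.4), they can be rounded with negligible effect.

For a graph on $q$ vertices and $s\in\{-1,1\}^q$, let $u(s)$ be the number of edges $ij$ with $s_i=s_j$. We call these edges *uncut* and put $u^*=\min_su(s)$. A maximum cut of a cubic graph has at least $3q/4$ edges, so the inapproximability of MAX-CUT on such graphs has the following consequence.

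**THEOREM 2.1** (see [1, 4]). *There is a constant $\beta>0$ such that, for graphs of maximum degree at most three, it is NP-hard to compute $u^*$ within $\beta q$.*

All graphs below have maximum degree at most three.

## 3. Square and underdetermined systems.

Relaxing $V^TV=I$ leads to the convex problem
$$\text{(C):}\qquad\min_{Z,Y}\big\{\|AZ-BY\|^2-2\log\det Y:\ Y=Y^T\succ0,\ Z^TZ+Y^2\preceq I\big\}.$$

**THEOREM 3.1** (exact relaxation). *If $A$ has no more rows than columns, then the optimal value of* (C) *is $\operatorname{val}(R)$. If $A$ is square and nonsingular, then* (C) *has a unique solution $(Z,Y)$, and $ZY^{-1}$ is the unique minimizer of $F_R$.*

*Proof.* Let $V=\binom ZY$ be feasible for (C), so that its objective value is $\Phi_R(V)$. Multiplying $V$ on the right by an orthogonal matrix does not change $\Phi_R$. We may therefore assume that its columns $v_1,\dots,v_d$ are mutually orthogonal, with norms at most one.

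Suppose that $\|v_j\|<1$. The null space of $R$ has dimension at least $d$, so it contains a vector $k\ne0$ orthogonal to the other $d-1$ columns. Replace $v_j$ by $v_j+tk$. The columns remain orthogonal, $RV$ is unchanged, and $\det Y$ is affine in $t$. The equation $\|v_j+tk\|=1$ has one positive and one negative root. At one of them, $|\det Y|$ is at least its value at $t=0$.

After at most $d$ such steps we have $V^TV=I$, and $\Phi_R$ has not increased. Hence the value of (C) is at least $\operatorname{val}(R)$. Conversely, $V(X)$ is feasible for every $X$. The two values are thus equal, and $V(X)$ solves (C) whenever $X$ minimizes $F_R$.

If $A$ is nonsingular, the objective of (C) is strictly convex. Indeed, its second term is strictly convex on segments where $Y$ varies, and its first term is strictly convex on segments where only $Z$ varies. Both uniqueness claims follow. ∎

**THEOREM 3.2.** *Let $m\le n$. The STML problem is solvable in polynomial time for multiple right-hand sides, with arbitrary $d$, and for block $G$-circulant matrices, with an arbitrary finite group $G$. In both cases the estimate is unique if $A$ is square and nonsingular.*

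*Proof.* First let $A$ be square and nonsingular. In the group case, $F_R$ is invariant under $X\mapsto(I_n\otimes\Pi_g)X\Pi_g^T$. Its unique minimizer $X^*$ is fixed by all these maps, so it is block $G$-circulant. For both structures, therefore, $X^*$ gives the unique STML estimate through (2.2). Appendix A shows that it can be approximated in polynomial time.

In general, append zero (block) rows to $R$ until $A$ is square, say of order $k$. This does not change $F_R$. Round $R$ to a rational matrix with the same structure. Among any $k+1$ distinct small rationals $t$, at least one makes $A+tI$ nonsingular. This replacement preserves the structure. By (2.4), polynomially many bits suffice for these changes to alter $f$ by at most $\varepsilon/4$ everywhere. It remains to solve the modified problem to accuracy $\varepsilon/2$. ∎

*Remark* 3.1. Exactness uses only that the null space of $R$ has dimension at least $d$. Replacing $R$ by $(R^TR-\lambda_{\min}(R^TR)I)^{1/2}$ changes $F_R$ by a constant and creates a null vector. This explains why the case $d=1$ in [9, 16, 17] needs no condition on the shape.

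## 4. One redundant equation.

**THEOREM 4.1.** *There is an absolute constant $C_0$ with the following property. For multiple right-hand sides with $\sigma_e=\sigma_w=1$, $n=2q$, $m=n+1$, and $d=q+1$, it is NP-hard to compute $\min f$ within $2^{-C_0q}$.*

### 4.1. Reduction to the sphere.

When $m=n+1$, the null space of $R$ may have room for only $d-1$ columns of $V$. We arrange for the remaining column to solve a hard problem on a sphere.

For $t\ge0$ define
$$\varphi(t)=\min_{y>0}\big\{(\sqrt t-y)^2-2\log y\big\}.$$
The minimizer is $y=(\sqrt t+\sqrt{t+4})/2\ge1$. Consequently
$$\varphi(0)=1,\qquad\Big|\frac{d}{ds}\varphi(s^2)\Big|=\frac2y\le2,\qquad\varphi'(t)=\frac12-\frac12\sqrt{1+\frac4t}\qquad(s,t>0). \tag{4.1}$$

**LEMMA 4.2.** *Let $D,C,K$ be $q\times q$ matrices of spectral norm at most one, with $K$ symmetric. Let $\mu\ge c_0q$, where $c_0$ is a sufficiently large absolute constant. Put*
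$$A=\begin{pmatrix}D&C\\0&0\\0&(\mu I+K)^{1/2}\end{pmatrix}\in\mathbb R^{(2q+1)\times2q},\qquad B=\mu^2\begin{pmatrix}I_{q+1}\\0\end{pmatrix}.$$
*Then*
$$\operatorname{val}(A,-B)=4(q+1)\log\mu+\mu+1+\min_{\|v\|=1}j(v)+O(q/\mu),$$
*where $j(v)=v^TKv+\operatorname{Tr}\varphi(DD^T+Cvv^TC^T)$.*

*Proof.* See Appendix B. ∎

### 4.2. Proof of Theorem 4.1.

Take a graph with $q$ vertices, $e$ edges, and adjacency matrix $H$. For a small $\tau>0$ set
$$\rho_i=100^i,\qquad t_i=\frac4{\rho_i^2-1},\qquad p_i=t_i\sqrt{\rho_i},\qquad D=\operatorname{diag}(\sqrt{t_i}),\qquad C=\tau\operatorname{diag}(\sqrt{p_i}).$$
All $t_i$ and $p_i$ lie in $(0,1)$. For a unit vector $v$, put $y_i=v_i^2$ and $w_i=\sqrt{p_i}\,v_i$. The second term of $j(v)$ is $\chi(\tau^2)$, where $\chi(z)=\operatorname{Tr}\varphi(D^2+zww^T)$.

By (4.1), $\varphi'(t_i)=(1-\rho_i)/2$. The divided differences of $\varphi'$, including those with $i=j$, are therefore
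$$\varphi'[t_i,t_j]=\frac2{t_it_j(\rho_i+\rho_j)}.$$
The formula for the derivative of a matrix function [5, Chapter V] gives
$$\chi'(0)=\sum_i\varphi'(t_i)p_iy_i,\qquad\chi''(0)=\sum_{i,j}\varphi'[t_i,t_j]w_i^2w_j^2=y^TQy,\qquad Q_{ij}=\frac{2\sqrt{\rho_i\rho_j}}{\rho_i+\rho_j}.$$
We have $Q_{ii}=1$ and $0<Q_{ij}\le2\cdot10^{-|i-j|}$. The off-diagonal row sums are at most $4/9$, so $Q\succeq I/2$.

The function $\varphi$ extends analytically to the open right half-plane and is bounded on its bounded subsets. For complex $|z|\le t_q/2$, every eigenvalue of $D^2+zww^T$ lies within $t_q/2$ of some $t_i$. Thus $\chi$ is analytic and of size $O(q)$ on this disc. For $\tau^2\le t_q/4$, Cauchy's estimates yield
$$\chi(\tau^2)=\chi(0)+\tau^2\chi'(0)+\tfrac12\tau^4y^TQy+O(q\tau^6/t_q^3).$$

Let $\bar y=(1/q,\dots,1/q)^T$ and $\gamma=1/(100q^2)$, and choose
$$K=-\tau^2\operatorname{diag}(\varphi'(t_i)p_i)-\tau^4\operatorname{diag}(Q\bar y)+\tau^4\gamma H .$$
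Since $|\varphi'(t_i)p_i|=2\sqrt{\rho_i}/(\rho_i+1)<1$, we have $\|K\|_2\le1$ for small $\tau$. Completing the square gives
$$j(v)=\operatorname{Tr}\varphi(D^2)-\tfrac12\tau^4\bar y^TQ\bar y+\tau^4j_0(v)+O(q\tau^6/t_q^3),$$
where
$$j_0(v)=\tfrac12(y-\bar y)^TQ(y-\bar y)+\gamma v^THv .$$

For a sign vector $s$, we have $j_0(s/\sqrt q)=\gamma(4u(s)-2e)/q$. For a general unit vector $v$, choose $s$ with $s_iv_i=|v_i|$, and let $\zeta=\|y-\bar y\|$. Then $\|v-s/\sqrt q\|\le\sqrt q\,\zeta$. Using $\|H\|_2\le3$, we obtain
$$j_0(v)-j_0(s/\sqrt q)\ge\frac{\zeta^2}4-6\gamma\sqrt q\,\zeta\ge-36\gamma^2q=-0.36\,\frac\gamma q .$$

Now take $\tau=2^{-C_1q}$ and then $\mu=2^{C_2q}$, with sufficiently large absolute constants $C_1$ and $C_2$. By Lemma 4.2,
$$\operatorname{val}(A,-B)=\kappa+\frac{\tau^4\gamma}q\,(4u^*+r),\qquad|r|\le\frac12,$$
where $\kappa$ is explicitly computable. An approximation of this value within $\tau^4\gamma/q$ determines the integer $u^*$. By (2.2), the data $\sqrt m\,A$ and $\sqrt m\,B$, rounded to $O(q)$ bits, give the required instance. ∎

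Deleting equation number $q+1$ from this instance leaves a square nonsingular system, to which Theorem 3.2 applies.

## 5. Hardness of approximation.

With more redundant equations, the problem is hard even at coarse accuracy.

**THEOREM 5.1.** *There is an absolute constant $c>0$ such that the following hold for multiple right-hand sides with $\sigma_e=\sigma_w=1$, $n=d=q$, and $m=2q$.*

(i) *It is NP-hard to compute $\min f$ within $c\,md$, for data with $O(q)$ bits per entry.*

(ii) *It is NP-hard to compute $\min f$ within $cq^{-4}$, even if all numerators and denominators in the data are bounded by a polynomial in $q$.*

Since $f$ is, up to a constant, minus twice the log likelihood, part (i) rules out approximating the maximal likelihood within a factor $\exp(c\,md/2)$ in polynomial time, unless P = NP.

### 5.1. Completion to an orthogonal matrix.

Fix a graph on $q$ vertices and a number $\lambda\in(1,2]$. For a small absolute constant $c_1>0$, set
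$$\eta=c_1(\lambda-1)^3,\qquad\nu=\frac{3\eta}{\lambda-1},\qquad\omega_{ij}=\tfrac12(\lambda^{i-j}-\lambda^{j-i})^2 .$$
Let $M_{ij}=\eta\sqrt{1+2/\omega_{ij}}$ if $ij$ is an edge, and $M_{ij}=0$ otherwise. For $i\ne j$ we have $\omega_{ij}\ge(\lambda-1)^2/2$, and so
$$M_{ij}\le\nu,\qquad\eta^2/\omega_{ij}\le\nu^2,\qquad\nu\le3c_1,\qquad\nu^3=27c_1\eta^2. \tag{5.1}$$
For $T\in\mathbb R^{q\times q}$ define
$$g(T)=\psi(T)+\sum_{i,j}\omega_{ij}(T_{ij}-M_{ij})^2,\qquad\psi(T)=\|T\|^2-q-\ell(T).$$

The function $\psi$ is nonnegative and vanishes exactly on the orthogonal matrices. The second term of $g$ pulls the off-diagonal entries toward $M$ and leaves the diagonal free. A good $T$ thus has diagonal entries near $\pm1$, and to first order its columns $i$ and $j$ fail to be orthogonal only when $ij$ is an uncut edge.

**LEMMA 5.2.** *If $c_1$ is small enough, then $\min g=4\eta^2u^*+O(\nu^3q)$. Moreover, some $T$ with all singular values in $[1/2,3/2]$ satisfies $g(T)=4\eta^2u^*+O(\nu^3q)$.*

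*Proof.* See Appendix C. ∎

### 5.2. Realization as an STML problem.

**PROPOSITION 5.3.** *Let $c_1$ be a sufficiently small absolute constant, and let $\lambda=2$ or $\lambda=1+1/q$. One can compute in polynomial time, to any prescribed precision, a number $\kappa$ and a matrix $R\in\mathbb R^{2q\times2q}$ such that, with $d=q$,*
$$|\operatorname{val}(R)-\kappa-4\eta^2u^*|\le\beta\eta^2q,\qquad\|R\|^2=2q^3\nu^{-6}\lambda^{10q}.$$

*Proof.* Define
$$\delta^2=\frac{\nu^3\lambda^{-3q}}q,\qquad\Delta=\operatorname{diag}(\delta\lambda^{-i})_{i=1}^q,\qquad\Lambda=\tfrac12\Delta^{-4},\qquad\widetilde M_{ij}=\frac{\omega_{ij}M_{ij}}{1+\omega_{ij}},$$
and let
$$\Theta=\begin{pmatrix}-\Lambda&0\\0&\Lambda\end{pmatrix},\qquad U^T=(\Delta\widetilde M\Delta,\ I),\qquad\Psi(V)=\operatorname{Tr}(V^T\Theta V)-\ell(U^TV).$$
A QR factorization gives an orthogonal matrix $\Omega$ with $U^T\Omega=(0,U_0)$, where $U_0$ is square. Put $\alpha=2\|\Lambda\|_2$ and $R=(\Theta+\alpha I)^{1/2}\Omega$. Then $\|R\|^2=2q\alpha$, which is the stated value. For $V\in\mathbb R^{2q\times q}$ with $V^TV=I$,
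$$\Phi_R(\Omega^TV)=\Psi(V)+q\alpha+\log\det(U^TU).$$
It therefore suffices to estimate $\min\Psi$.

By the polar decomposition of the upper block, we may take $V=\binom CZ$ with $\|Z\|_2\le1$ and $C=(I-Z^TZ)^{1/2}$. Write $Z=\Delta(T-\widetilde M)\Delta$. Since $(\Lambda_{ii}+\Lambda_{jj})\Delta_{ii}^2\Delta_{jj}^2=1+\omega_{ij}$, we have
$$\begin{aligned}\operatorname{Tr}(V^T\Theta V)+\operatorname{Tr}\Lambda&=\sum_{i,j}(\Lambda_{ii}+\Lambda_{jj})Z_{ij}^2=\sum_{i,j}(1+\omega_{ij})(T_{ij}-\widetilde M_{ij})^2\\&=\|T\|^2+\sum_{i,j}\omega_{ij}(T_{ij}-M_{ij})^2-\sum_{i,j}M_{ij}\widetilde M_{ij}.\end{aligned}$$
In addition,
$$U^TV=\Delta(T+\Xi)\Delta,\qquad\Xi=\widetilde M\Delta(C-I)\Delta^{-1}.$$
Hence, up to an explicit additive constant, $\Psi(V)$ equals
$$\tilde g(T)=\pi(T)-\ell(T+\Xi),\qquad\pi(T)=\|T\|^2-q+\sum_{i,j}\omega_{ij}(T_{ij}-M_{ij})^2 .$$
Note that $g=\pi-\ell$. From $\|\widetilde M\|_2\le3\nu\le1$ and $\|C-I\|\le\|Z\|$ we get
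$$\|\Xi\|\le\xi\,\|T-\widetilde M\|,\qquad\xi=\lambda^q\delta^2=\nu^3\lambda^{-2q}/q. \tag{5.2}$$

For an upper bound, take the well-conditioned $T$ of Lemma 5.2. The corresponding $Z$ satisfies $\|Z\|_2\le3\delta^2\le1$. By (5.2),
$$|\tilde g(T)-g(T)|=|\ell(I+T^{-1}\Xi)|=O(\sqrt q\,\|\Xi\|)=O(\nu^3).$$

For a lower bound, let $T$ correspond to a minimizer of $\Psi$. The upper bound gives $\tilde g(T)\le O(q)$. On the other hand,
$$\tilde g(T)\ge\|T\|^2-q-2\sqrt q\,(2\|T\|+\sqrt q).$$
Thus $\|T\|=O(\sqrt q)$ and $\|\Xi\|=O(\xi\sqrt q)$. Since $1+\omega_{ij}\le\lambda^{2q}$,
$$\tilde g(T)=g(T+\Xi)+\pi(T)-\pi(T+\Xi)\ge\min g-O(\lambda^{2q}\xi q)=\min g-O(\nu^3).$$

We conclude that $\min\tilde g=4\eta^2u^*+O(\nu^3q)$. By (5.1), the error is $O(c_1\eta^2q)$, which is at most $\beta\eta^2q$ for small $c_1$. ∎

*Proof of Theorem* 5.1. By Proposition 5.3, an approximation of $\operatorname{val}(R)$ within $\beta\eta^2q$ determines $u^*$ within $\beta q/2$. For the data $\sqrt m\,R$, equation (2.2) gives $\min f=2q\operatorname{val}(R)$.

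If $\lambda=2$, then $\eta=c_1$ and $\|R\|=2^{O(q)}$. Theorem 2.1 now yields (i).

If $\lambda=1+1/q$, then $\eta=c_1q^{-3}$, and $\|R\|$ is polynomially bounded because $\lambda^q<3$. By (2.4), rounding to an inverse polynomial precision suffices. This yields (ii). ∎

### 5.3. Group-circulant structures.

For a prime $p$, let $G_p$ be the group of maps $z\mapsto az+b$ of $\mathbb F_p$ with $a\ne0$. Its order is $N=p(p-1)$. It is a semidirect product of two cyclic groups, whose direct product would give BCCB matrices.

**THEOREM 5.4.** *There is an absolute constant $c>0$ such that the following holds for every fixed $m>n\ge1$. For the block $G_p$-circulant structure with $\sigma_e=\sigma_w=1$, where $G_p$ is part of the input and the data have $O(p)$ bits per entry, it is NP-hard to compute $\min f$ within $c\,mN$.*

*Proof.* Given a graph on $q_0$ vertices, choose a prime $p$ with $q_0<p\le2q_0$. Add isolated vertices until there are $q=p-1$. Let $R$ be given by Proposition 5.3 with $\lambda=2$. Approximating $\operatorname{val}(R)$ within $\beta c_1^2q$ determines $u^*$ within $\beta q/2\le\beta q_0$.

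We first adjust the shape. Let $R'=\operatorname{diag}(\|R\|I_{(n-1)q},R)$, with zero rows appended to reach $mq$ rows. This is possible because $m\ge n+1$. We claim that $\operatorname{val}(R')=\operatorname{val}(R)$.

Indeed, let $V=\binom{V_0}{V_1}$ have orthonormal columns, where $V_1$ has $2q$ rows. Write $V_1=\widehat VC$, with $\widehat V^T\widehat V=I$ and $C=(I-V_0^TV_0)^{1/2}$. Then
$$\|RV_1\|^2\ge\|R\widehat V\|^2-\|R\|^2\|V_0\|^2\qquad\text{and}\qquad\det C\le1,$$
so $\Phi_{R'}(V)\ge\Phi_R(\widehat V)$. Equality holds when $V_0=0$, which proves the claim.

The group $G_p$ acts doubly transitively on $\mathbb F_p$. Its action on the real vectors with zero sum is therefore an absolutely irreducible orthogonal representation $\rho$ of degree $q$ [12]. Fix an orthonormal basis of this space, and write $\rho(a)=\sum_ga(g)\rho(g)$. In a suitable orthonormal basis of $\mathbb R^{G_p}$,
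$$L(a)=(I_q\otimes\rho(a))\oplus L'(a),$$
where $L'$ contains no copy of $\rho$. For $T\in\mathbb R^{q\times q}$, put
$$a_T(g)=\frac qN\operatorname{Tr}(\rho(g)^TT).$$
Schur's orthogonality relations [12] give $\rho(a_T)=T$ and $L'(a_T)=0$.

Define the data $a_{ij}$ and $-b_i$ by applying $T\mapsto a_T$ to the $q\times q$ blocks of $\sqrt{mN}\,R'$. For a given $x$, stack the matrices $\rho(x_j)$ into $\widehat X$ and the matrices $L'(x_j)$ into $X'$. By (2.2),
$$f(x)=mq\,F_{R'}(\widehat X)+m\log\det(I+X'^TX').$$
The last term is nonnegative, and every $\widehat X$ occurs with $X'=0$. Hence $\min f=mq\operatorname{val}(R)$. Since $N\le2q^2$, an error of $c\,mN$ in $\min f$ is an error of at most $2cq$ in $\operatorname{val}(R)$. Taking $c=\beta c_1^2/4$ leaves room for rounding and completes the proof. ∎

## 6. Conclusion.

For both families studied here, the STML problem is solvable in polynomial time when there are no more equations than unknowns. Unless P = NP, this cannot be extended by even one (block) equation. For multiple right-hand sides the hardness comes from the logarithmic term, since without it the problem is an eigenvalue computation.

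The lower bounds are worst-case statements. They require a growing number of right-hand sides or a growing nonabelian group. We do not know whether the problem with multiple right-hand sides and $m=n+1$ remains hard at inverse polynomial accuracy. It would also be useful to have a specialized method for (C) that is faster than general convex optimization [6].

## Appendix A. The running time in Theorem 3.2.

Let $R$ be rational and $A$ nonsingular. Write the compact singular value decomposition of the minimizer as $X^*=\sum_i\tan\theta_i\,u_iv_i^T$. With the singular vectors fixed, $F_R$ depends on $\theta_i$ only through
$$\Big\|R\binom{\sin\theta_i\,u_i}{\cos\theta_i\,v_i}\Big\|^2-2\log\cos\theta_i .$$
The derivative vanishes at the minimizer, so $\tan\theta_i\le\|R\|^2$. The solution of (C) therefore satisfies $Y\succeq(1+\|R\|^2)^{-1}I$.

Add to (C) the constraint $Y\succeq\frac12(1+\|R\|^2)^{-1}I$. The feasible set is then a convex body containing the ball of radius $1/4$ about $(0,\frac34I)$. On this body the objective has a Lipschitz constant of polynomial bit length. Since $Y\preceq I$, its second derivative in a direction $(\dot Z,\dot Y)$ is at least
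$$2\|A\dot Z-B\dot Y\|^2+2\|\dot Y\|^2 .$$
This is a positive definite rational quadratic form, so its smallest eigenvalue is at least $2^{-\mathrm{poly}}$ in the input length.

The ellipsoid method minimizes a Lipschitz convex function over such a body in time polynomial in the input length and the number of accurate bits [8]. By strong convexity, it approximates the solution $(Z,Y)$ itself within the same time bound. The lower bound on $Y$ then gives an approximation of $X^*=ZY^{-1}$.

In the group case, project the result orthogonally onto the block $G$-circulant matrices. This does not increase its distance from $X^*$. Finally, direct differentiation gives $\|\nabla F_R\|\le4\|R\|^2+\sqrt d$, so accuracy in $X$ implies accuracy in the objective. ∎

## Appendix B. Proof of Lemma 4.2.

Let $d=q+1$. Let $A_1$ consist of the first $d$ rows of $A$, and $A_2$ of the remaining rows. Put
$$h(Z,Y)=\|A_1Z-Y\|^2+\|A_2Z\|^2-\ell(Y).$$
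Replacing $Y$ by $Y/\mu^2$ in (2.3) gives
$$\operatorname{val}(A,-B)-4d\log\mu=\min\{h(Z,Y):Z^TZ+\mu^{-4}Y^TY=I\}. \tag{B.1}$$
We compare this with
$$\min\{h(Z_0,Y):Z_0^TZ_0=I\}. \tag{B.2}$$

Let $a=\|A\|+\sqrt d=O(\sqrt{q\mu})$. Taking $Y=I$ shows that both minima are at most $a^2$. If $\|Z\|_2\le1$ and $\|Y\|>4a$, then
$$h(Z,Y)\ge(\|Y\|-a)^2-2a\|Y\|>a^2 .$$
Both problems may thus be restricted to $\|Y\|\le4a$, and $4a\le\mu^2$ when $c_0$ is large.

For such $Y$, the feasible $Z$ in (B.1) are exactly the matrices $Z_0(I-\mu^{-4}Y^TY)^{1/2}$ with $Z_0^TZ_0=I$. This follows from the polar decomposition, since $d\le2q$. We have $\|Z-Z_0\|=O(a^2/\mu^4)$, so the two minima differ by
$$O(a^4/\mu^4)=O(q^2/\mu^2)=O(q/\mu).$$

For a square matrix $T$, Mirsky's inequality gives
$$\min_Y\{\|T-Y\|^2-\ell(Y)\}=\operatorname{Tr}\varphi(TT^T),$$
with the minimum attained by a matrix $Y$ having the same singular vectors as $T$. Hence (B.2) is the minimum of
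$$J(P)=\operatorname{Tr}\varphi(A_1PA_1^T)+\operatorname{Tr}(KP_{22})+\mu\operatorname{Tr}P_{22}$$
over the orthogonal projections $P$ of rank $q+1$ on $\mathbb R^q\oplus\mathbb R^q$. For $P_v=\operatorname{diag}(I,vv^T)$ with $\|v\|=1$, we have $J(P_v)=\mu+1+j(v)$.

Now let $P$ be any such projection. By a dimension count, its range contains a unit vector $(0,v)$. Put $\theta=(q-\operatorname{Tr}P_{11})^{1/2}$, so that $\operatorname{Tr}P_{22}=1+\theta^2$. The matrix $P-\operatorname{diag}(0,vv^T)$ is a projection of rank $q$, and therefore
$$\|P-P_v\|^2=2q-2\operatorname{Tr}P_{11}=2\theta^2 .$$
The first term of $J$ equals $\sum_i\varphi(\sigma_i(A_1P)^2)$. By (4.1) and Mirsky's inequality, it is Lipschitz on the set of projections with constant $O(\sqrt q)$. So is the second term. Consequently,
$$J(P)\ge J(P_v)+\mu\theta^2-O(\sqrt q)\,\theta\ge J(P_v)-O(q/\mu).$$
Thus (B.2) equals $\mu+1+\min j+O(q/\mu)$. ∎

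## Appendix C. Proof of Lemma 5.2.

Put $t_{ij}=\omega_{ij}M_{ij}/(2+\omega_{ij})$. For every edge $ij$ and every real $z$, expanding the squares gives
$$4t_{ij}z-2t_{ij}^2+\omega_{ij}(z-M_{ij})^2=2\eta^2+\omega_{ij}(z-t_{ij})^2. \tag{C.1}$$
For a sign vector $s$, let $S=\operatorname{diag}(s)$ and $K_{ij}=(s_i+s_j)t_{ij}$. The matrix $K$ is symmetric, has zero diagonal, and satisfies $\|K\|_2\le6\nu$. Write $\sum'$ for a sum over the $2u(s)$ ordered pairs that form uncut edges. Then $\frac12\|K\|^2=\sum'2t_{ij}^2$.

*Upper bound.* Take $s$ with $u(s)=u^*$. Let $T=S+\Gamma$, where $\Gamma_{ij}=t_{ij}$ on uncut edges and $\Gamma_{ij}=M_{ij}$ elsewhere. Since $\|\Gamma\|_2\le3\nu$, the singular values of $T$ lie in $[1/2,3/2]$. We have $T^TT=I+K+\Gamma^2$. Applying $z-\log(1+z)=z^2/2+O(|z|^3)$ to the eigenvalues of $K+\Gamma^2$ gives $\psi(T)=\frac12\|K\|^2+O(\nu^3q)$. By (C.1) with $z=t_{ij}$,
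$$g(T)={\sum}'\big(2t_{ij}^2+\omega_{ij}(t_{ij}-M_{ij})^2\big)+O(\nu^3q)=4\eta^2u^*+O(\nu^3q).$$

*Lower bound.* Let $T$ minimize $g$. By the upper bound and (5.1), both nonnegative terms of $g(T)$ are $O(\eta^2q)$. The bound on the second term, together with (5.1), shows that the off-diagonal part of $T$ has norm $O(\nu\sqrt q)$. For the first term,
$$\psi(T)=\sum_i\big(\sigma_i(T)^2-1-2\log\sigma_i(T)\big)\ge\sum_i(\sigma_i(T)-1)^2 .$$
Mirsky's inequality, applied to $T$ and its diagonal part, now gives $\sum_i(|T_{ii}|-1)^2=O(\nu^2q)$. Choose $s$ with $s_iT_{ii}=|T_{ii}|$. Then $\Gamma=T-S$ satisfies $\|\Gamma\|^2=O(\nu^2q)$.

Apply the inequality $\log\det W\le\operatorname{Tr}W-q$ to the positive definite matrix $W=T(I-K)T^T$. This gives
$$\psi(T)\ge\operatorname{Tr}(KT^TT)+\log\det(I-K).$$
Since $\operatorname{Tr}K=0$, the two terms on the right are
$$\operatorname{Tr}(KT^TT)=2\operatorname{Tr}(KS\Gamma)+\operatorname{Tr}(K\Gamma^T\Gamma)={\sum}'4t_{ij}T_{ij}+O(\nu^3q)$$
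and
$$\log\det(I-K)=-{\sum}'2t_{ij}^2+O(\nu^3q).$$
In the second term of $g$, keep only the uncut edges. By (C.1),
$$g(T)\ge{\sum}'\big(4t_{ij}T_{ij}-2t_{ij}^2+\omega_{ij}(T_{ij}-M_{ij})^2\big)-O(\nu^3q)\ge4\eta^2u^*-O(\nu^3q).\qquad∎$$
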